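# On the Number of Multipliers Needed for Strong Second-Order Convergence of Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linear independence constraint qualification, feasible limits of second-order points of augmented Lagrangian problems satisfy the weak second-order necessary condition. We determine how much the multiplier estimates must vary to force the strong condition. The whole primal sequence is assumed to converge, and the Hessian of the Lagrangian at the limit is assumed nonsingular on the span of each face of the critical cone. The augmenting function is convex and asymptotic at the origin to a strictly convex homogeneous function of degree greater than one. With at most three weakly active constraints, one offset of the multiplier per inequality suffices. With $s\ge4$ inequality constraints, no finite set of nonzero offsets chosen in advance suffices. If a condition number of the limit is at most $\kappa$, the least number of offsets is of exact order $(\log\kappa)^{s-3}$ for fixed $s\geq 4$. It is exponential in $s$ already for some $\kappa$ polynomial in $s$.

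**Key words:** augmented Lagrangian, copositive matrix, lower bound, second-order optimality condition, weakly active constraint

## 1. Introduction

The quadratic augmented Lagrangian of Rockafellar [11] was extended to convex augmenting functions in [12]. For a nonconvex program its subproblems are solved only locally, so one wants to know which optimality conditions survive in the limit. Huang and Yang [7] studied this question for bounded multiplier estimates and penalty parameters tending to infinity. Under the linear independence constraint qualification (LICQ), they showed that feasible limits of second-order points satisfy the *weak* second-order condition: the Hessian of the Lagrangian is positive semidefinite on the subspace tangent to all active constraints. Later work relaxed the constraint qualification and kept this conclusion (see, e.g., [1, 3]).

A local minimizer satisfying LICQ also obeys the *strong* condition, in which the subspace is replaced by the critical cone. The two conditions differ when some constraint is weakly active, that is, active with zero multiplier. Gould and Toint [6] showed that the strong condition can fail at a limit of barrier minimizers. Andreani and Secchin [2] adapted their example to a quadratic augmented Lagrangian method. These are the closest results known to us. They concern particular sequences of subproblems, and leave open whether other multipliers or another augmenting function would exclude the false limit. The hardness of testing copositivity [9] does not settle this, since it says nothing about a fixed number of constraints.

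In this paper we use the freedom, present in [7], to choose any bounded sequence $\{y^k\}$ of multiplier estimates. Let $\bar\mu$ be the multiplier at the limit. We call the cluster points of $y^k-\bar\mu$ *probes*. They can be prescribed without knowing $\bar\mu$, by adding offsets to the usual multiplier update.

Our main results concern nonsingular limits (Definition 2.2) and regular augmenting functions (Definition 2.3), which include the quadratic one. If at most three constraints are weakly active, one probe per inequality forces the strong condition. For programs with $s\ge4$ inequality constraints and limits of condition number at most $\kappa$, where $\kappa\ge s^{200}$, the least number $N(s,\kappa)$ of nonzero probes that force it satisfies

$$
\Big(\frac{\log\kappa}{28\log s}\Big)^{s-3}\le N(s,\kappa)\le C_s(\log\kappa)^{s-3}.
$$

The lower bound comes from an explicit infinite family of quadratic programs with a saddle point. Each nonzero probe excludes the saddle point for at most one member of the family. We also show that neither regularity nor nonsingularity can simply be omitted.

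As in [7], the positive results assume convergence of the whole primal sequence. The lower bound concerns probes chosen independently of the program. It asserts that misleading local minimizers exist, not that a particular solver selects them.

## 2. Second-Order Points and Their Limits

Consider the program

$$
\text{(CP)}\qquad \min f_0(x)\quad\text{s.t.}\quad g(x)\in K:=R_-^{m_1}\times\{0\}\subset R^m,
$$

where $f_0$ and $g=(g_1,\dots,g_m)$ are twice continuously differentiable on $R^n$. Put $L(x,\mu)=f_0(x)+\langle\mu,g(x)\rangle$. An *augmenting function* is here a convex function $\sigma:R^m\to R$ with $\sigma(0)=0$ and $\sigma(u)>0$ for $u\ne0$. The augmented Lagrangian is

$$
l(x,y,r)=f_0(x)+\inf\{r\sigma(u)-\langle y,u\rangle: g(x)+u\in K\},\qquad r>0. \tag{1}
$$

Unmarked norms are Euclidean or spectral.

**DEFINITION 2.1.** A point $x$ is a *second-order point* of $l(\cdot,y,r)$, with associated pair $(u,\mu)$, if

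$$
g(x)+u\in K,\qquad y-\mu\in r\,\partial\sigma(u),\qquad \mu_j\ge0,\ \ \mu_j(g_j(x)+u_j)=0\ \ (j\le m_1), \tag{2}
$$

$\nabla_xL(x,\mu)=0$, and $\nabla_x^2L(x,\mu)$ is positive semidefinite on

$$
\{d:\nabla g_j(x)d=0\text{ whenever }g_j(x)+u_j=0\}.
$$

Condition (2) implies that $u$ attains the infimum in (1). For $\sigma(u)=\|u\|^2/2$, the conditions of ([7], Lemma 3.4) imply those of Definition 2.1. We shall use the following assumption.

**(A)** The sequence $\{y^k\}$ is bounded and $r_k\to+\infty$. Each $x^k$ is a second-order point of $l(\cdot,y^k,r_k)$, with pair $(u^k,\mu^k)$. Moreover, $x^k\to\bar x$, where $\bar x$ is feasible and satisfies LICQ.

Let $I=\{j:g_j(\bar x)=0\}$. For $J\subset I$, let $Z_J=\{d:\nabla g_j(\bar x)d=0,\ j\in J\}$. The first lemma is a routine extension of ([7], Theorem 3.2).

**LEMMA 2.1.** *Under* (A), *$u^k\to0$, $\mu^k$ converges to the KKT multiplier $\bar\mu$ of $\bar x$, and $W=\nabla_x^2L(\bar x,\bar\mu)$ is positive semidefinite on $Z_I$. If the $x^k$ in* (A) *are instead assumed to be local minimizers of $l(\cdot,y^k,r_k)$, then they are second-order points for large $k$.*

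*Proof.* For each $\epsilon>0$, convexity gives $c>0$ with $\sigma(u)\ge c\|u\|$ for $\|u\|\ge\epsilon$. Hence the infimum in (1) is attained for large $k$. Let $u^k$ attain it. Comparison with the admissible vector $g(\bar x)-g(x^k)\to0$ gives

$$
\sigma(u^k)\le \|y^k\|\,\|u^k\|/r_k+o(1).
$$

So $u^k\to0$, and $J_k=\{j:g_j(x^k)+u_j^k=0\}\subset I$ for large $k$.

If $x^k$ is a local minimizer, then $(x^k,u^k)$ locally minimizes $f_0(x)+r_k\sigma(u)-\langle y^k,u\rangle$ subject to $g(x)+u\in K$. The multiplier rule [5] gives (2) and $\nabla_xL(x^k,\mu^k)=0$. With $u=u^k$ fixed, LICQ holds at $x^k$. The classical second-order necessary condition then gives the rest of Definition 2.1.

Finally, $\mu^k$ is supported in $I$, so LICQ and $\nabla_xL(x^k,\mu^k)=0$ imply that $\mu^k$ converges to a KKT multiplier. By LICQ, each $d\in Z_I$ is a limit of vectors $d^k$ with $\nabla g_j(x^k)d^k=0$ for $j\in I$. Thus $d^TWd\ge0$. □

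Let $I_0=\{j\in I:j\le m_1,\ \bar\mu_j=0\}$ and $I_+=I\setminus I_0$. The *strong second-order condition* (SSOC) is

$$
d^TWd\ge0\quad\text{for all }d\in Z_{I_+}\text{ with }\nabla g_j(\bar x)d\le0,\ j\in I_0.
$$

**DEFINITION 2.2.** A KKT point $\bar x$ satisfying LICQ is *nonsingular* if the quadratic form of $W$ is nonsingular on $Z_J$ whenever $I_+\subset J\subset I$.

Let $\bar x$ be nonsingular. For $a\in R^{I_0}$, there is a unique $d(a)\in Z_{I_+}$ with $\nabla g_j(\bar x)d(a)=-a_j$ for $j\in I_0$ and $Wd(a)\perp Z_I$. The *reduced Hessian* is the symmetric matrix $H$ given by $a^THa=d(a)^TWd(a)$.

The decomposition $Z_J=Z_I\oplus d(R^{I\setminus J})$ is $W$-orthogonal. Therefore every principal submatrix $H_{SS}$ is invertible. Define

$$
\kappa(\bar x)=\kappa(H)=\|H\|\max_{S\ne\emptyset}\|H_{SS}^{-1}\|,
$$

with $\kappa(\bar x)=1$ if $I_0=\emptyset$.

Recall that $H$ is *copositive* if $a^THa\ge0$ for all $a\ge0$. We use the following standard consequence of the Lagrange multiplier rule (cf. [8]).

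**(E)** If $a$ minimizes $a^THa$ over the nonnegative unit vectors supported in a given index set, and $S$ is the support of $a$, then $a_S$ is an eigenvector of $H_{SS}$. Its eigenvalue is the minimum value. In particular, this value is nonzero if all principal minors of $H$ are nonzero.

Under (A), $W$ is positive definite on $Z_I$ at a nonsingular limit. So SSOC holds if and only if $H$ is copositive. In that case, (E) gives the second-order sufficient condition, and $\bar x$ is a strict local minimizer.

As is usual in sensitivity analysis [4], the behavior near $\bar x$ is described by a quadratic program:

$$
\mathrm{QP}(H,u)\qquad \min\ Q(a)=\tfrac12a^THa\quad\text{s.t.}\quad a\ge u.
$$

We say that $u$ *exposes* $H$ if there is no $a$ such that

$$
a\ge u,\quad Ha\ge0,\quad (Ha)_S=0,\quad H_{SS}\succeq0,\qquad\text{where }S=\{j:a_j>u_j\}. \tag{3}
$$

This property is unchanged when $u$ is multiplied by a positive number.

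**LEMMA 2.2.** *Assume* (A) *with $\bar x$ nonsingular. Suppose that $u^k/t_k\to u$ along a subsequence, where $0<t_k\to0$ and $u_{I_+}=0$. Then $u_{I_0}$ does not expose $H$.*

*Proof.* We may assume that $J_k=J$ is constant, so that $I_+\subset J\subset I$. The pair $(x^k,\mu_J^k)$ solves

$$
\nabla f_0(x)+\sum_{j\in J}\mu_j\nabla g_j(x)=0,\qquad g_J(x)=-u_J^k.
$$

By Definition 2.2, the Jacobian of this system at $(\bar x,\bar\mu_J)$ is invertible. The inverse function theorem shows that $(x^k-\bar x,\mu^k-\bar\mu)/t_k$ has a limit $(\xi,\eta)$, with $\eta_j=0$ for $j\notin J$ and

$$
W\xi+\sum_{j\in J}\eta_j\nabla g_j(\bar x)^T=0,\qquad \nabla g_j(\bar x)\xi=-u_j\quad(j\in J).
$$

For $j\in I_0$, (2) gives $\eta_j\ge0$ and $a_j:=-\nabla g_j(\bar x)\xi\ge u_j$. Since $u_{I_+}=0$, we have $\xi=d(a)$. Multiplying the first equation by $d(a')^T$, with $a'$ arbitrary, gives $Ha=\eta_{I_0}\ge0$.

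The set $S=\{j:a_j>u_j\}$ is disjoint from $J$, so $(Ha)_S=0$. As in Lemma 2.1, $W$ is positive semidefinite on $Z_J$. This subspace contains $d(R^S)$, so $H_{SS}\succeq0$. Thus (3) holds. □

**DEFINITION 2.3.** An augmenting function is *regular* if, for some $p>1$, the limit $\sigma_0(u)=\lim_{t\downarrow0}\sigma(tu)/t^p$ exists in $R$ for all $u$ and is strictly convex.

Examples are $\|u\|^p$ and $\sum_j|u_j|^p$ for $p>1$, and every $C^2$ augmenting function with positive definite Hessian at the origin.

The function $\sigma_0$ is positively homogeneous of degree $p$ and positive away from $0$. Let $z(v)$ be the unique minimizer of $\sigma_0-\langle v,\cdot\rangle$. Then $z(v)=u$ if and only if $v\in\partial\sigma_0(u)$. Also, $z(v)\ne0$ for $v\ne0$, and $z(tv)$ is a positive multiple of $z(v)$ for $t>0$. In the quadratic case, $z(v)=v$.

**LEMMA 2.3.** *Let $\sigma$ be regular, $v^k\to v$ and $0<\rho_k\to0$. Put $h_k(z)=\rho_k^{-p}\sigma(\rho_kz)-\langle v^k,z\rangle$. Then $h_k$ attains its minimum for large $k$, and $h_k(z^k)-\min h_k\to0$ implies $z^k\to z(v)$.*

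*Proof.* The convex functions $h_k$ converge pointwise, hence locally uniformly, to $\sigma_0-\langle v,\cdot\rangle$. Given $\epsilon>0$, there is therefore $\delta>0$ such that, for large $k$, $h_k(z)\ge h_k(z(v))+\delta$ when $\|z-z(v)\|=\epsilon$. By convexity the same inequality holds outside this sphere. Both assertions follow. □

**THEOREM 2.1.** *Assume* (A) *with $\sigma$ regular and $\bar x$ nonsingular. Let $v$ be a probe, that is, a cluster point of $\{y^k-\bar\mu\}$. If $z(v)_{I_+}=0$, then $z(v)_{I_0}$ does not expose $H$.*

*Proof.* Along a subsequence, $v^k=y^k-\mu^k\to v$. Put $\rho_k=r_k^{-1/(p-1)}$. By (2), $u^k/\rho_k$ minimizes $h_k$. Apply Lemmas 2.3 and 2.2. □

*Remark 2.1.* The classical multiplier update is $y^{k+1}=\mu^k$. If (A) holds with $y^{k+1}=\mu^k+v^k$, then the probes are exactly the cluster points of the offsets $v^k$.

## 3. Convergence to the Strong Second-Order Condition

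### 3.1. PROBES THAT FORCE THE STRONG CONDITION

For each index set $S$ with $H_{SS}\succeq0$, including the empty set, define the convex set

$$
R_S=\{u\ge0:\ \exists a\ge u\text{ with }a_j=u_j\ (j\notin S),\ Ha\ge0,\ (Ha)_S=0\}.
$$

Every $u\ge0$ that does not expose $H$ belongs to some $R_S$.

**LEMMA 3.1.** *Let $u,u'\in R_S$, $u\le u'$ and $0\le\tau\le2$. Then $d=u+\tau(u'-u)$ satisfies $Q(d)\ge0$. In particular, every $d\ge0$ with $Q(d)<0$ exposes $H$.*

*Proof.* Let $a,a'$ correspond to $u,u'$. Put $a_t=a+t(a'-a)$ and $\phi(t)=Q(a_t)$. Since $Ha$ and $Ha'$ vanish on $S$,

$$
2\phi(0)=u^THa\ge0,\quad \phi'(0)=(u'-u)^THa\ge0,\quad \phi'(1)=(u'-u)^THa'\ge0.
$$

As $\phi$ is quadratic, $\phi(\tau)=\phi(0)+\tau\phi'(\tau/2)\ge0$. The vector $d-a_\tau$ is supported in $S$, and $(Ha_\tau)_S=0$. Hence $Q(d)=\phi(\tau)+Q(d-a_\tau)\ge0$. For the last assertion, take $u=u'$. □

The cone of negative curvature may be arbitrarily narrow. The next lemma shows that a geometric grid of fixed ratio nevertheless contains an exposing vector. Put

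$$
\delta_s=2^{-s(2^s+2)},\qquad \epsilon_s=\frac{\delta_s}{s\,2^{s+2}}.
$$

A *grid vector* is a nonzero vector whose nonzero entries are integer powers of $1+\epsilon_s$.

**LEMMA 3.2.** *Let $H$ have order at most $s$. Let $d\ge0$ satisfy $Q(d)<0$. Then some grid vector in $B=\{u:d/2\le u\le d\}$ exposes $H$.*

*Proof.* Let $T$ be the support of $d$. Use the coordinates $u_j/d_j$, $j\in T$, in which $B=[1/2,1]^T$ and $d=(1,\dots,1)$. Put $C_S=R_S\cap B$ and $E=B\setminus\bigcup_SC_S$.

For $\theta\in[0,1]^T$, consider the points $d-2^{-i}\theta$, $1\le i\le2^s+1$. Two of them, with indices $i<i'$, cannot lie in the same $R_S$. Otherwise Lemma 3.1, with $\tau=(1-2^{i-i'})^{-1}\le2$, would give $Q(d)\ge0$. So at least one of these points lies in $E$. Integration over $\theta$ gives

$$
1\le\sum_{i=1}^{2^s+1}2^{i|T|}\operatorname{vol}E,\qquad\text{hence}\quad \operatorname{vol}E\ge\delta_s.
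$$

Suppose that no grid vector in $B$ exposes $H$. Each point of $B$ is within $\epsilon_s$, in the maximum norm, of a grid vector in $B$. Therefore $E$ is covered by the sets $(C_S+[-\epsilon_s,\epsilon_s]^T)\setminus C_S$.

Adding a coordinate segment of length $2\epsilon_s$ to a convex subset of a unit cube increases its volume by at most $2\epsilon_s$. So each of these sets has volume at most $2s\epsilon_s$. It follows that $\operatorname{vol}E\le2^s\cdot2s\epsilon_s<\delta_s$, a contradiction. □

**LEMMA 3.3.** *Let $H$ have order $t\le s$, nonzero principal minors and $\kappa(H)\le\kappa$. If $H$ is not copositive, it is exposed by a grid vector with at most $\max\{1,s-2\}$ nonzero entries, whose mutual ratios are at most $10\sqrt s\,(2\kappa)^{2^t}$.*

*Proof.* We use induction on $t$. Let $T$ be a minimal index set such that $H_{TT}$ is not copositive. By (E), there is a unit vector $d\in R^T$ with positive entries such that $H_{TT}d=-\lambda d$, where $\lambda\ge\|H\|/\kappa$. Taking the inner product with $d$ shows that

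$$
\text{no nonzero }a\in R_+^T\text{ satisfies }H_{TT}a\ge0. \tag{4}
$$

*Case 1: $|T|=t$.* By (4), every coordinate vector exposes $H$. This covers $t=1$.

*Case 2: $|T|\le t-2$.* Add $1/(4\kappa\sqrt s)$ to each entry of $d$, and extend the result by zeros to a vector $d'$. Then

$$
2Q(d')\le-\lambda+\|H\|\Big(\frac1{2\kappa}+\frac1{16\kappa^2}\Big)<0.
$$

The nonzero entries of $d'$ have ratios at most $5\kappa\sqrt s$. Apply Lemma 3.2.

*Case 3: $|T|=t-1$.* Let $j$ be the remaining index. Suppose that $u\ge0$ is nonzero and supported in $T$, and that $a$ satisfies (3). By (4), $a_j>0$. Thus $j\in S$, $(Ha)_j=0$ and $H_{jj}>0$. In particular, if $H_{jj}<0$, every such $u$ exposes $H$.

If $H_{jj}>0$, let $H'=H_{TT}-H_{Tj}H_{jT}/H_{jj}$. Then $H'a_T=(Ha)_T$, and $H'$ is positive semidefinite on $R^{S\setminus\{j\}}$. So $a_T$ satisfies (3) for $(H',u_T)$. Consequently, a grid vector that exposes $H'$ also exposes $H$ after a zero is appended.

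Since $H'\preceq H_{TT}$, the matrix $H'$ is not copositive. Each principal submatrix of $H'$ is invertible, and its inverse is a block of the inverse of a principal submatrix of $H$. Also, $\|H'\|\le(1+\kappa)\|H\|$. Hence $\kappa(H')\le2\kappa^2$. As $(4\kappa^2)^{2^{t-1}}=(2\kappa)^{2^t}$, the induction hypothesis completes the proof. □

For $s\ge3$, let $U(s,\kappa)$ consist of the grid vectors in $R^m$ that are supported in $\{1,\dots,m_1\}$, have largest entry $1$, and satisfy the support and ratio bounds of Lemma 3.3 with $t=s$. Apart from one entry equal to $1$, such a vector has at most $s-3$ nonzero entries. Thus

$$
|U(s,\kappa)|\le C_s\,m_1^{s-2}(\log2\kappa)^{s-3}. \tag{5}
$$

Here and below, $C_s$ denotes a constant depending only on $s$.

**THEOREM 3.1.** *Assume* (A) *with $\sigma$ regular and $\bar x$ nonsingular. Then $\bar x$ satisfies SSOC and is a strict local minimizer in each of the following cases:*

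(a) *every vector of norm one is a probe;*

(b) *$|I_0|\le3$, and $\partial\sigma_0(e_j)$ contains a probe for each coordinate vector $e_j$, $j\le m_1$;*

(c) *$|I_0|\le s$, $\kappa(\bar x)\le\kappa$, and $\partial\sigma_0(u)$ contains a probe for each $u\in U(s,\kappa)$.*

*Proof.* Suppose that $H$ is not copositive. Lemma 3.3 gives an exposing vector. Scale it to have largest entry $1$, and extend it by zeros to $u\in R^m$. In case (b), $u$ is a coordinate vector. In case (c), $u\in U(s,\kappa)$. In all three cases, there is a probe $v$ for which $z(v)$ is a positive multiple of $u$. This contradicts Theorem 2.1. □

*Remark 3.1.* The condition in (a) holds almost surely if the offsets in Remark 2.1 are independent and uniform on the unit sphere. For the quadratic augmenting function, the probes in (b) are obtained by cycling through $e_1,\dots,e_{m_1}$.

### 3.2. THE LOWER BOUND

Let $s\ge4$ and $T=\{2,\dots,s-1\}$. Define $s\times s$ matrices by

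$$
A_{ij}=4(i-j)^2-3,\qquad G=\mathrm{Id}+MA,\qquad M=65s^9.
$$

The diagonal entries of $G$ are negative, its other entries are positive, and

$$
M\le|G_{ij}|\le4s^2M\quad\text{for all }i,j. \tag{6}
$$

**LEMMA 3.4.** *The matrix $G$ is invertible, and $H=G^{-1}$ has the following properties:*

(a) *all principal minors are nonzero, and $\kappa(H)\le s^{100}$;*

(b) *$H$ is not copositive;*

(c) *$a^THa>0$ whenever $a\ge0$, $a\ne0$ and $a_i=0$ for some $i\in T$.*

*Proof.* For $w\in R^s$, put $\nu_h=\sum_jj^hw_j$, $h=0,1,2$. Then $Aw=(\pi(1),\dots,\pi(s))$, where

$$
\pi(t)=\alpha t^2+\beta t+\gamma,\qquad \alpha=4\nu_0,\quad\beta=-8\nu_1,\quad\gamma=4\nu_2-3\nu_0.
$$

So $A$ has rank three, and its range consists of the value vectors of all polynomials of degree at most two. Let $A^\dagger$ be its pseudoinverse. For $a=Aw$,

$$
a^TA^\dagger a=w^TAw=8\nu_0\nu_2-8\nu_1^2-3\nu_0^2=\tfrac18\big[\tfrac32\alpha^2-(\beta^2-4\alpha\gamma)\big]. \tag{7}
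$$

(a) We have $\|A\|\le4s^3$. Each principal minor of $\mathrm{Id}+MA$ therefore has the form $1+c_1M+c_2M^2+c_3M^3$, with integers $|c_h|\le64s^9$. By Cauchy's bound on roots, it is nonzero for every real $M\ge65s^9$. By Jacobi's identity for complementary minors, the same holds for the principal minors of $H(M)=(\mathrm{Id}+MA)^{-1}$.

Now take $M=65s^9$ and put $\Lambda=261s^{12}\ge\|G\|$. A principal submatrix $G_{JJ}$ has a nonzero integer determinant and at most three eigenvalues different from $1$. Hence $\|G_{JJ}^{-1}\|\le\Lambda^2$. If $J$ is the complement of $S$, then

$$
H_{SS}^{-1}=G_{SS}-G_{SJ}G_{JJ}^{-1}G_{JS}.
$$

Thus $\kappa(H)\le\Lambda^2(\Lambda+\Lambda^4)\le s^{100}$.

(b), (c) The minimum of $a^TH(M)a$ over the nonnegative unit vectors supported in a given index set is continuous in $M\ge65s^9$. By (E), it never vanishes. It is therefore enough to prove (b) and (c) for large $M$. The matrix $MH(M)$ equals $M\,\mathrm{Id}$ on $\ker A$, and it converges to $A^\dagger$ on the range of $A$.

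The polynomial $\pi(t)=(t-1)(s-t)$ has a nonnegative value vector. For it, (7) equals $[3/2-(s-1)^2]/8<0$. This proves (b).

Suppose that (c) fails for a fixed $i\in T$ and a sequence $M\to+\infty$. Choose violating unit vectors. Their components in $\ker A$ tend to zero. A cluster point $a$ is then the value vector of a polynomial $\pi\ne0$ of degree at most two, with

$$
\pi(i)=0,\qquad \pi(i\pm1)\ge0,\qquad a^TA^\dagger a\le0.
$$

We have $\alpha=(\pi(i-1)+\pi(i+1))/2>0$, since otherwise $\pi$ would have three zeros. So $\pi(t)=\alpha(t-i)(t-i-\theta)$, with $|\theta|\le1$. By (7), $a^TA^\dagger a=\alpha^2(3/2-\theta^2)/8>0$, a contradiction. □

**LEMMA 3.5.** *Let $H$ be as in Lemma 3.4. If $u\ne0$ and $\mathrm{QP}(H,u)$ has no strict local minimizer, then*

$$
u_i>0\quad\text{and}\quad u_j\le4s^2u_i\qquad\text{for all }i\in T\text{ and all }j. \tag{8}
$$

*Proof.* The problem $\mathrm{QP}(H,u)$ has finitely many KKT points, because the set $S=\{j:a_j>u_j\}$ determines $a$ through $(Ha)_S=0$. Its local minimizers are therefore strict. So, by hypothesis, it has none.

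Fix $i\in T$. By Lemma 3.4(c), $Q$ is coercive on the face $F_i=\{a\ge u:a_i=u_i\}$. Let $a$ minimize $Q$ on $F_i$, and put $w=Ha$. Then $w_j\ge0$ for $j\ne i$.

If $w_i>0$, lowering the $i$th coordinate of a nearby feasible point to $u_i$ does not increase $Q$ and produces a point of $F_i$. This would make $a$ a local minimizer. Hence $w_i\le0$.

All terms of $u_i=a_i=\sum_jG_{ij}w_j$ are now nonnegative. By (6) and $a=Gw$,

$$
u_i\ge M\|w\|_1,\qquad \|a\|_\infty\le4s^2M\|w\|_1\le4s^2u_i. \tag{9}
$$

Since $u\le a$, this gives $u_i\ge0$ and the second inequality in (8).

Suppose that $u_i=0$ for some $i\in T$. Then $u\le0$, and so $u_T=0$. Since $u\ne0$, either $u_1<0$ or $u_s<0$. By the symmetry $j\mapsto s+1-j$, assume $u_1<0$. By (9), the minimizer of $Q$ on $F_2$ is $0$.

However, let $w'=(3M-1,M,0,\dots,0)^T$ and $a'=Gw'$. Then

$$
a'_1=M^2-(3M-1)^2<0,\qquad a'_2=0,\qquad a'_j>0\quad(j\ge3).
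$$

Thus $ta'\in F_2$ for small $t>0$, while $2Q(a')=a_1'w_1'<0$. This is a contradiction. □

For a vector $\omega=(\omega_3,\dots,\omega_{s-1})$ of nonnegative integers, put

$$
D_\omega=\operatorname{diag}(1,1,s^{7\omega_3},\dots,s^{7\omega_{s-1}},1),\qquad H_\omega=D_\omega HD_\omega,
$$

and consider

$$
(\mathrm{CP}_\omega)\qquad \min\ \tfrac12x^TH_\omega x\quad\text{s.t.}\quad -x\le0,\quad x\in R^s.
$$

**THEOREM 3.2.** *Let $s\ge4$, and let $\sigma$ be a regular augmenting function on $R^s$.*

(a) *The origin is the only KKT point of $(\mathrm{CP}_\omega)$. It is nonsingular, has multiplier $\bar\mu=0$, and violates SSOC. Its condition number is at most $s^{100+14\max_j\omega_j}$.*

(b) *For each $v\ne0$, the following holds for all $\omega$ with at most one exception. There are $\delta,\bar r,C>0$ such that, whenever $\|y-v\|\le\delta$ and $r\ge\bar r$, the augmented Lagrangian $l(\cdot,y,r)$ of $(\mathrm{CP}_\omega)$ has a local minimizer $x$ with $\|x\|\le Cr^{-1/(p-1)}$.*

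*Proof.* (a) A nonzero KKT point with support $S$ would make $(H_\omega)_{SS}$ singular. The reduced Hessian at the origin is $H_\omega$ itself. The remaining assertions follow from Lemma 3.4.

(b) Put $u=z(v)\ne0$. The substitution $a\mapsto D_\omega a$ transforms $\mathrm{QP}(H_\omega,u)$ into $\mathrm{QP}(H,D_\omega u)$. If this problem has no strict local minimizer, Lemma 3.5 gives $u_2>0$ and

$$
\frac1{4s^2}\le s^{7\omega_j}\frac{u_j}{u_2}\le4s^2,\qquad j=3,\dots,s-1. \tag{10}
$$

Since $s^7>16s^4$, at most one $\omega$ satisfies (10).

For any other $\omega$, write $Q(a)=a^TH_\omega a/2$. Let $\bar a$ be a strict local minimizer of $\mathrm{QP}(H_\omega,u)$. Choose a closed ball $B$ centered at $\bar a$ on which $\bar a$ is the only minimizer of this problem.

Let $y^k\to v$ and $r_k\to+\infty$. Put $\rho_k=r_k^{-1/(p-1)}$, and define $h_k$ as in Lemma 2.3 with $v^k=y^k$. For large $k$,

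$$
\rho_k^{-2}\,l(\rho_ka,y^k,r_k)=Q(a)+\rho_k^{-1}\theta_k(a)+\rho_k^{-1}\min h_k, \tag{11}
$$

where $\theta_k(a)=\inf_{z\le a}h_k(z)-\min h_k\ge0$. The function $\theta_k$ is finite and convex, hence continuous. Let $a^k$ minimize (11) over $B$.

If $z^k$ minimizes $h_k$, then $z^k\to u$. The point $\bar a+z^k-u\ge z^k$ lies in $B$ for large $k$, and $\theta_k$ vanishes there. Comparison with this point gives

$$
\limsup_k Q(a^k)\le Q(\bar a),\qquad \theta_k(a^k)\to0.
$$

By Lemma 2.3, the second relation implies that every cluster point $a$ of $\{a^k\}$ satisfies $a\ge u$. The first then gives $a^k\to\bar a$. So, for large $k$, $a^k$ is interior to $B$ and $\rho_ka^k$ is a local minimizer of $l(\cdot,y^k,r_k)$.

The sequences $y^k\to v$ and $r_k\to+\infty$ were arbitrary. Hence (b) holds with $C=\max_{a\in B}\|a\|$ and some $\delta,\bar r$. □

Fix a regular $\sigma$ on $R^s$, and consider all programs with $m=m_1=s$. Call a finite set $V\subset R^s\setminus\{0\}$ *$\kappa$-sufficient* if SSOC holds whenever (A) holds, $\bar x$ is nonsingular, $\kappa(\bar x)\le\kappa$, and every element of $V$ is a probe. Let $N(s,\kappa)$ be the least size of such a set.

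**THEOREM 3.3** (Number of probes). *Let $\sigma$ be regular. If $s\le3$, one set of $s$ vectors is $\kappa$-sufficient for all $\kappa$. If $s\ge4$ and $\kappa\ge s^{200}$, then*

$$
\Big(\frac{\log\kappa}{28\log s}\Big)^{s-3}\le N(s,\kappa)\le C_s(\log\kappa)^{s-3}.
$$

*In particular, for $s\ge4$ no finite set is sufficient for all $\kappa$, and $N(s,s^{200})\ge7^{s-3}$. The lower bound holds even for quadratic programs on $R_+^s$, with the $x^k$ required to be local minimizers.*

*Proof.* The upper bounds follow from Theorem 3.1(b), (c) and (5).

For the lower bound, let $q=\lfloor(\log_s\kappa-100)/14\rfloor$. Then $q+1\ge(\log_s\kappa)/28$. The $(q+1)^{s-3}$ programs $(\mathrm{CP}_\omega)$ with $\max_j\omega_j\le q$ have condition number at most $\kappa$ at the origin.

Let $|V|<(q+1)^{s-3}$. We may assume that $V$ is nonempty, since enlarging a set preserves sufficiency. For one of these programs, the conclusion of Theorem 3.2(b) holds for every $v\in V$. Let $y^k$ cycle through $V$, and let $r_k\to+\infty$ with all $r_k$ large. We obtain local minimizers $x^k\to0$, and Lemma 2.1 shows that (A) holds after finitely many terms are discarded. Since $\bar\mu=0$, every element of $V$ is a probe. But SSOC fails at the origin. □

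*Remark 3.2.* The same program defeats the update $y^{k+1}=\mu^k+v^k$ with $y^1,v^k\in V$. Indeed, $\mu^k=H_\omega x^k$ has norm at most $\delta$ when all $r_k$ are large, so Theorem 3.2(b) applies at every step. Since the argument is local, the objective can also be made coercive by changing it away from the origin.

### 3.3. THE ROLE OF THE ASSUMPTIONS

The lower bound depends on the convergence of the direction of $u^k$ for a fixed probe. An irregular augmenting function can vary that direction by itself.

**THEOREM 3.4.** *There is a continuously differentiable, strictly convex augmenting function on $R^m$ with the following property. Assume* (A) *with $\bar x$ nonsingular, $y^k\to(1,\dots,1)$ and $\sup_kr_{k+1}/r_k<+\infty$. Then $\bar x$ satisfies SSOC.*

*Proof.* Choose unit vectors $b^1,b^2,\dots$ having every unit vector as a cluster point. Put $R_i=(i!)^2$ and

$$
\phi(\zeta)=\sum_{i\ge1}\frac1{2\,i!}\Big[\Big(\langle b^i,\zeta\rangle-\frac1{iR_i}\Big)^+\Big]^2.
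$$

This function is convex, nonnegative and $C^1$, with $\phi(0)=0$. On any nontrivial segment some summand is not affine, so $\phi$ is strictly convex. Finitely many of the $b^i$ positively span $R^m$, so $\phi$ grows quadratically at infinity. By ([10], Theorem 26.6), its conjugate $\sigma=\phi^*$ is finite, $C^1$ and strictly convex. It has minimum value $0$, attained only at $\nabla\phi(0)=0$.

By (2), $u^k=\nabla\phi((y^k-\mu^k)/r_k)$. Here $y^k-\mu^k\to v$, where $v_j=1$ for $j\in I_0$. Let $k_i$ be the first index with $r_{k_i}\ge R_i$. Then $r_{k_i}/R_i$ is bounded.

At $k=k_i$, the argument of $\nabla\phi$ is $O(1/R_i)$. For large $i$, the summands before the $i$th vanish there, because their thresholds are at least $i/R_i$. The gradients of those after the $i$th sum to $o(1/(i!\,r_{k_i}))$. Hence

$$
i!\,r_{k_i}u^{k_i}=\langle b^i,v\rangle^+b^i+o(1).
$$

Let $b\ge0$ be a unit vector supported in $I_0$. Along a subsequence, the right-hand side tends to $\langle b,v\rangle b$, and $\langle b,v\rangle>0$. By Lemma 2.2, $b_{I_0}$ does not expose $H$. Since $b$ was arbitrary, Lemma 3.1 shows that $H$ is copositive. □

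*Remark 3.3.* Nonsingularity cannot be omitted from Theorem 3.1. Take the quadratic augmenting function and the program

$$
\min\ x_1x_2-x_2^2+x_1^6\sin^2(1/x_1)\quad\text{s.t.}\quad x_2\ge0,
$$

where the last term is $0$ at $x_1=0$. The origin satisfies LICQ and violates SSOC in the direction $(0,1)$. Each point $(1/(j\pi),0)$, $j\ge1$, is a strict local minimizer. By the usual quadratic penalty argument, it is approached by local minimizers of $l(\cdot,y,r)$ as $r\to+\infty$, uniformly for bounded $y$. Letting $j$ grow slowly gives local minimizers $x^k\to0$ for any bounded $\{y^k\}$ and any $r_k\to+\infty$.

## 4. Conclusions

For regular augmenting functions and nonsingular limits, the convergence theorem of [7] can be strengthened to the strong second-order condition by varying the multiplier estimates. A fixed finite set of nonzero probes does this when at most three constraints are weakly active, and no such set does it for four. With $s\ge4$ inequality constraints and condition number at most $\kappa$, the least number of probes has order $(\log\kappa)^{s-3}$ as $\kappa\to+\infty$, for every regular augmenting function.

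The dependence on $s$ is not settled. Our lower bound is exponential in $s$, whereas the constant obtained from Lemma 3.2 is doubly exponential. We also do not know how far nonsingularity can be relaxed in Theorem 3.1.
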